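# Optimal transport with graph-structured cost below the tree-width exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-marginal optimal transport (MOT) with $m$ marginals on $n$ points is tractable when the cost is a sum of pairwise terms on a graph of bounded tree-width $w$. For normalized costs, Fan, Haasler, Karlsson and Chen bounded the complexity of an $\epsilon$-approximation by $\tilde O(\bar d\,m\,n^{w+1}\epsilon^{-2})$, where $\bar d$ is an average distance in a junction tree. We improve the dependence on $n$, $\epsilon$ and $\bar d$ together. For every $w\ge2$ there is a $\gamma_w>0$ such that an exactly feasible $\epsilon$-approximation can be found in $\tilde O(m\,n^{w+1-\gamma_w}\epsilon^{-1})$ expected bit operations, when the norms of the edge costs sum to one. At moderate accuracy this is less than the size of the junction tree linear program. For tree-width two, a deterministic algorithm needs $\tilde O(m\,n^{9/4+o(1)}\epsilon^{-1})$ arithmetic operations.

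## 1 Introduction

Optimal transport began with Monge's question of how to move mass at least cost. Since the work of Cuturi (2013) it has become a routine computational tool. Barycenters, incompressible flows and regression of distributions all require its multi-marginal form.

Let $X$ be a set of $n\ge2$ points, let $\Gamma\subseteq\{1,\dots,m\}$, and let $\mu_k$, $k\in\Gamma$, be probability vectors on $X$. For a cost $\mathbf C:X^m\to\mathbb R_+$, the MOT problem is

$$\mathrm{OPT}=\min\{\langle\mathbf C,\mathbf B\rangle:\ \mathbf B\text{ a distribution on }X^m,\ P_k\mathbf B=\mu_k\text{ for }k\in\Gamma\}.\tag{1}$$

Here $P_k$ takes the $k$-th marginal. An *$\epsilon$-approximation* is a feasible plan of cost at most $\mathrm{OPT}+\epsilon$.

**Related work:** For unstructured costs, Augustino et al. (2026) obtain $\tilde O(m^2n^m\|\mathbf C\|_\infty/\epsilon)$. Altschuler and Boix-Adserà (2023) showed that bounded tree-width gives polynomial time. The main theorem of Fan et al. (2022) bounds the expected arithmetic cost of Sinkhorn belief propagation by

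$$\tilde O\big(\bar d\,m\,n^{w+1}(|\Gamma|R/\epsilon)^2\big),\tag{2}$$

where $R$ bounds the cost adjacent to a constrained vertex. Fan et al. (2024) regularize locally instead. On trees with bounded edge costs they need $\tilde O(m^2/\epsilon^2)$ parallel sweeps, and they extend the method to modified junction trees. The rate $1/\epsilon$ is known for barycenters (Dvinskikh and Tiapkin, 2021). Interior point methods for small tree-width (Dong et al., 2021) depend logarithmically on $\epsilon$, but work with all of the roughly $mn^{w+1}$ cluster variables. Every earlier bound we know for general graphs of tree-width $w$ contains a factor of at least $n^{w+1}$.

Faster message passing is known in other settings. Sinkhorn projections on a cycle are matrix products (Benamou et al., 2015). Curticapean et al. (2017) use fast matrix multiplication at tree-width two, and Bringmann and Slusallek (2021) express dynamic programming at tree-width $w$ through $w$-wise matrix products. Polynomial speedups for these products came with the recent refutation of the hyperclique hypothesis (Alman et al., 2026; Chan et al., 2026; Fischer, 2026). Inserting fast products into Sinkhorn belief propagation would leave the factor $\bar d\epsilon^{-2}$ in place. It would also apply them to numbers whose length grows like $1/\epsilon$.

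**Our contribution:** Let $W$ be the sum of the sup-norms of the edge costs. For every $w\ge2$, Theorem 2 gives the expected bit complexities

$$\tilde O\big(m\,n^{w+1-\gamma_w}W/\epsilon\big)\qquad\text{and}\qquad \tilde O\big(m\,n^{w+1}+(1+\bar d)\,m\,n^{w+1-\gamma_w}|\Gamma|R/\epsilon\big).$$

The first has no diameter factor. The second uses the parameters of (2). Theorem 1 is a deterministic counterpart in exact arithmetic.

Fast products are used as a black box. We add three ingredients:

- a gluing lemma for approximately consistent cluster marginals, whose constant does not depend on the size of the tree;
- a solver and an exact rounding procedure that can work with a cluster through its $w$-dimensional projections;
- a way to evaluate these projections in bounded precision without losing a further factor $1/\epsilon$.

The solver is a proximal variant of Sherman's (2017) area-convexity method, which Jambulapati et al. (2019) brought to optimal transport.

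**Table 1.** Bounds up to logarithms, when all edge costs and $R$ are $O(1/m)$.

| Problem | Complexity | Paper |
|---|---|---|
| General MOT | $m^2n^m\epsilon^{-1}$ | Augustino et al. (2026) |
| Barycenter | $mn^2\epsilon^{-1}$ | Dvinskikh and Tiapkin (2021) |
| Tree | $mn^2\epsilon^{-2}$ | Fan et al. (2024) |
| Tree-width $w$ | $\bar d\,mn^{w+1}\epsilon^{-2}$ | Fan et al. (2022) |
| Tree-width $2$ | $mn^{9/4+o(1)}\epsilon^{-1}$ | Theorem 1 |
| Tree-width $w\ge2$, bit operations | $mn^{w+1-\gamma_w}\epsilon^{-1}$ | Theorem 2 |

**Notation:** $P_S$ sums out all variables outside $S$. Squares, roots, exponentials and positive parts of arrays act entrywise, and $\odot$ is the entrywise product. The width $w$ is fixed, and constants may depend on it. In exact arithmetic, real operations, comparisons, $\exp$ and $\log$ have unit cost, and $\tilde O$ hides logarithms of $m$, $n$ and the relative accuracy. In statements about bit operations, the costs, the marginals and $\epsilon$ are rationals with a common denominator, all these integers have at most $L$ bits, and $\tilde O$ hides polynomials in $L$ and $\log(mn)$.

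## 2 Graph-structured MOT

Let $G=(V,E)$ with $V=\{1,\dots,m\}$. We consider costs

$$\mathbf C(x)=\sum_{e\in E}C^e(x_e),\qquad C^e\ge0.$$

**Example 1.** In the relaxed generalized Euler flow problem (Benamou et al., 2015), $G$ is a cycle and $\Gamma=V$. The tree-width is two.

**Definition 1.** A *junction tree* for $G$ is a tree whose nodes $t$ carry clusters $V_t\subseteq V$. Every vertex and every edge lies in a cluster, and the clusters containing a given vertex form a subtree. Its *width* is $\max_t|V_t|-1$.

We are given a junction tree of width $w\ge1$ with $M=O(m)$ nodes. Each $k\in\Gamma$ is assigned to a node $t_k$ with $k\in V_{t_k}$. Let $\bar d$ be the average distance between $t_k$ and $t_{k'}$ over distinct $k,k'\in\Gamma$, or zero if there are no such pairs. Put

$$R_k=\sum_{e\ni k}\|C^e\|_\infty,\quad R=\max_{k\in\Gamma}R_k,\quad W=\sum_{e\in E}\|C^e\|_\infty,\quad W_\Gamma=(1+\bar d)|\Gamma|R.$$

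The constant of Fan et al. (2022) is the norm of the one cluster cost through which $x_k$ enters. In that situation $R_k$ is at most $w$ times their constant.

We merge equal adjacent clusters, and pad each cluster to size $w+1$ with private variables that have no cost and no constraint. This does not increase distances. Write $N=n^{w+1}$. Assign each edge to a cluster containing it. Let $C_t$ be the sum of the edge costs assigned to $t$, and $W_t$ the sum of their norms.

Once a root is chosen, $S_t$ denotes the intersection of $V_t$ with its parent cluster. It has at most $w$ elements and is empty at the root.

A *family* $p=(p_t)$ consists of a distribution on $X^{V_t}$ for each $t$. It is *consistent* if each $p_t$ has the same projection on $S_t$ as its parent. A consistent family is the family of cluster marginals of the plan $\prod_t(p_t/P_{S_t}p_t)$, with $0/0=0$ (Vorob'ev, 1962). Our algorithms return plans in this form.

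A *face* of a cluster is a subset of size $w$. Number the coordinates of the cluster $0,\dots,w$, and let $x_{-j}$ omit coordinate $j$. An array is *additive* if it is given as $\sum_jg_j(x_{-j})$, and *factored* if it is given as $\prod_jF_j(x_{-j})$ with $F_j\ge0$. For $w\ge2$ every $C_t$ is additive, because each edge lies in a face.

The projection of a factored array on the face that omits coordinate $0$ is $F_0$ times the *$w$-wise product*

$$(x_1,\dots,x_w)\longmapsto\sum_{x_0}\prod_{j=1}^wF_j(x_{-j}).\tag{3}$$

Let $\mathrm{MP}_w(n)\ge n^w$ bound the arithmetic cost of (3) on real inputs. For $w=2$ this is matrix multiplication, so one can take $\mathrm{MP}_2(n)=n^{\omega+o(1)}$, and $\omega\le9/4$ (OpenAI, 2026). Theorem 2 uses the following known result.

**Theorem A.** *For each fixed $w\ge2$ there is a $\sigma_w\in(0,1]$ such that the product (3) of arrays with entries in $\{0,1\}$, taken over the integers, can be computed in time $\tilde O(n^{w+1-\sigma_w})$.*

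For $w=2$ this is due to Strassen (1969). For $w\ge3$ it is the fast $w$-wise matrix product of Alman et al. (2026), which they derive from their hyperclique algorithm by the Baur–Strassen theorem. See also the algebraic counting algorithm of Fischer (2026).

## 3 Penalized junction tree algorithm

Fix either $\Lambda=W$ or $\Lambda=W_\Gamma$, and assume $0<\epsilon\le\Lambda$. We replace (1) by the minimization, over all families, of

$$\Phi_0(p)=\text{const}+\sum_t\langle c_t,p_t\rangle+\sum_i\rho_i\Delta_i(p),\qquad\rho_i\ge0.\tag{4}$$

Each *discrepancy* $\Delta_i(p)$ is either $\|P_kp_{t_k}-\mu_k\|_1$, or $\|P_Sp_t-P_Sp_{t'}\|_1$ with $t\ne t'$ and $S\subseteq V_t\cap V_{t'}$. Lemma 2 supplies the $c_t$, and $O(m)$ discrepancies of total weight $O(\Lambda)$.

To normalize, give node $t$ the sum of the $\rho_i$ over the discrepancies involving $p_t$, plus $\epsilon/M$, plus $W_t$ if $\Lambda=W$. Let $\Omega=O(\Lambda)$ be the total of these node weights, and let $\pi_t$ be the share of node $t$. Dropping the constant and dividing by $\Omega$ turns (4) into

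$$\Phi(p)=\langle c,p\rangle+\|Ap-b\|_1.$$

Let $\bar A$ be the entrywise absolute value of $A$. Each column of $\bar A$ belonging to node $t$ has sum at most $\pi_t$. Moreover $\sum_t\pi_t=1$ and $\|b\|_1\le1$. Both $Ap$ and $\bar Ap$ can be obtained from the face projections of the $p_t$ in $O(mn^w)$ operations.

The dual variable $y$ has one coordinate for each row of $A$ and lies in $\mathcal Y=\{\|y\|_\infty\le1\}$. Fix a step length $K\ge1$. Given earlier iterates $y_0=0,y_1,\dots,y_{s-1}$ and a residual $r_{s-1}$, define

$$\begin{aligned}
\theta^s(y)&=K\big(sc+A^\top(y_1+\dots+y_{s-1}+y)\big)+\bar A^\top\big(y_{s-1}^2-\tfrac12y^2\big),\\
p^s_t(y)&\propto\exp\big(-\theta_t^s(y)/(64\pi_t)\big),\\
f_s(y)&=64\sum_t\pi_t\log\sum_x\exp\big(-\theta^s_t(y)(x)/(64\pi_t)\big)-K\langle y,r_{s-1}-b\rangle .
\end{aligned}$$

With $p=p^s(y)$, differentiation gives

$$\nabla f_s(y)=y\odot\bar Ap-K(r_{s-1}+Ap-b).\tag{5}$$

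**Algorithm 1:** PROX$(K,T)$.

Set $r_0=0$. For $s=1,\dots,T$:

1. Start from $y=0$ and repeat the following $O(K^3\log(2KT))$ times. With $p=p^s(y)$, minimize the separable quadratic
$$Q(h)=\langle\nabla f_s(y),h\rangle+\tfrac1{4K}\langle h^2,\bar Ap\rangle$$
subject to $y+h\in\mathcal Y$, and set $y\leftarrow y+h/(8K^3)$.
2. Set $y_s=y$, $p^s=p^s(y_s)$ and $r_s=r_{s-1}+Ap^s-b$.

Output $\bar p=\frac1T\sum_sp^s$.

**Algorithm 2:** $\epsilon$-approximation of graph-structured MOT.

1. Construct (4). Set $\delta=\epsilon/(8\Omega)$ and $T=\lceil(64\log N+4)/(K\delta)\rceil$.
2. Compute $\bar p=\mathrm{PROX}(K,T)$.
3. Round $\bar p$ as in Lemma 2.

Step 1 of Algorithm 1 is a diagonal version of the box-constrained Newton method of Cohen et al. (2017).

## 4 Analysis in exact arithmetic

We state four lemmas, which are proved in the appendix. The first concerns rounding. If each cluster is simply adjusted to its parent, errors add up along paths of the tree. Comparing each cluster with a few suitable ancestors avoids this.

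**Lemma 1.** *There are at most $wM$ discrepancies $\Delta_i$ between pairs of clusters, and for each node $t$ a multiset $I_t$ of at most $(2w+1)!!$ of their indices, with the following property. Every family $p$ can be turned into a consistent family $q$ with*
$$\|q_t-p_t\|_1\le\sum_{i\in I_t}\Delta_i(p)\qquad\text{for all }t.$$
*The discrepancies and multisets depend only on the junction tree.*

**Lemma 2.** *For either choice of $\Lambda$ there is a function (4) with $O(m)$ discrepancies, $\sum_i\rho_i=O(\Lambda)$ and $\min\Phi_0\le\mathrm{OPT}$. Its $c_t$ are additive if $w\ge2$. Any family $p$ can be rounded to a feasible plan of cost at most $\Phi_0(p)+\epsilon/2$. Construction and rounding together take:*

- *(a) $O(mN)$ arithmetic operations, if the $p_t$ are explicit tables;*
- *(b) $O(mJ\,\mathrm{MP}_w(n))$ arithmetic operations, if $w\ge2$ and each $p_t$ is a sum of $J$ factored arrays;*
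- *(c) $\tilde O(m(J+n^w))$ bit operations, plus $\tilde O(mN)$ when $\Lambda=W_\Gamma$, if $w\ge2$ and each $p_t$ is a list of at most $J$ nonzero entries in $D^{-1}\mathbb Z$. Here $D$ is a multiple of the input denominator with $\tilde O(1)$ bits.*

*The output has the same kind of representation as $p$.*

The next two lemmas treat the outer and inner loops of Algorithm 1.

**Lemma 3.** *Suppose that for every $s$*
$$\max_{v\in\mathcal Y}\langle\nabla f_s(y_s),y_s-v\rangle\le1/T.\tag{6}$$
*Then $\Phi(\bar p)\le\min\Phi+(64\log N+4)/(KT)$.*

**Lemma 4.** *Step 1 of Algorithm 1 achieves (6). Let $\xi=c_0(KT)^{-6}$ for a small absolute constant $c_0>0$. The conclusion still holds if all face projections, including those accumulated in $r_{s-1}$, are known only to $\ell_1$ error $\xi$, and each new $y$ is rounded inside $\mathcal Y$ by at most $\xi$ per coordinate.*

In the inexact case $p^s$, $r_s$ and $f_s$ still denote the exact quantities determined by the computed $y_s$. Lemma 3 therefore applies unchanged.

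**Theorem 1.** *Let $\Lambda\in\{W,W_\Gamma\}$ and $0<\epsilon\le\Lambda$. With $K=1$, Algorithm 2 deterministically finds an $\epsilon$-approximation of (1) in $\tilde O(m\,n^{w+1}\Lambda/\epsilon)$ arithmetic operations. For $w\ge2$ it can be implemented in*
$$\tilde O\big(m\,\mathrm{MP}_w(n)\,\Lambda/\epsilon\big)$$
*arithmetic operations. For $w=2$ this is $\tilde O(m\,n^{9/4+o(1)}\Lambda/\epsilon)$.*

*Proof.* Lemmas 2–4 give $\Phi_0(\bar p)\le\mathrm{OPT}+\Omega\delta$, so the rounded plan is an $\epsilon$-approximation.

There are $T=O(\Lambda\log n/\epsilon)$ outer steps, each with $O(\log 2T)$ inner steps. With explicit tables an inner step costs $O(mN)$, and Lemma 2(a) gives the first bound.

For $w\ge2$, each $\theta_t^s(y)$ is additive, since every discrepancy involves a subset of a face. Its face terms can be formed for all $t$ in $O(mn^w)$ operations. Thus $p^s_t(y)$ is factored, and an inner step needs $w+1$ products (3) per cluster. Finally, $\bar p_t$ is a sum of $T$ factored arrays, so Lemma 2(b) applies. ∎

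## 5 Extension to bounded precision and general tree-width

The factors of $p^s_t$ may have logarithms of order $\Lambda/\epsilon$, which makes them too long for Theorem A. We therefore take long steps. Within one outer step only a part of size $O(K)$ of the exponent varies, and the large fixed part can be preprocessed once.

Let $w\ge2$, write $\sigma=\sigma_w$, and set
$$\gamma_w=\frac{\sigma}{7w+10},\qquad K=\lfloor n^{\gamma_w}\rfloor .$$
In this section the face terms of additive arrays are rationals with $\tilde O(1)$ bits. Call $g=\sum_jg_j(x_{-j})$ *short* if $\|g_j\|_\infty\le K$ for all $j$.

**Lemma 5.** *Let $0<\xi<1$ with $\log(1/\xi)=\tilde O(1)$.*

- *(a) If $g$ is short, one can find a factored array with integer factors of $\tilde O(K)$ bits whose normalization is within $\ell_1$ distance $\xi/2$ of the distribution proportional to $e^{-g}$. The face projections of any array with such factors can be computed exactly in $\tilde O(K^{w+1}Nn^{-\sigma})$ bit operations.*
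- *(b) Any additive array $\vartheta$ can be preprocessed in $\tilde O(N)$ expected bit operations. Afterwards, for any short $g$, the face projections of the distribution proportional to $e^{-\vartheta-g}$ can be computed to $\ell_1$ error $\xi$ in $\tilde O(N/K^3)$ bit operations, in expectation over the preprocessing.*

Part (b) reduces exponents modulo a random prime and subtracts the false positives. This device is borrowed from algorithms for min-plus products, for example Chi et al. (2022).

**Theorem 2.** *For every fixed $w\ge2$ and $0<\epsilon\le W$, a randomized algorithm that is always correct finds an $\epsilon$-approximation of (1) in*
$$\tilde O\big(m\,n^{w+1-\gamma_w}\,W/\epsilon\big)$$
*expected bit operations. For $0<\epsilon\le W_\Gamma$, the same holds with the bound*
$$\tilde O\big(m\,n^{w+1}+m\,n^{w+1-\gamma_w}\,W_\Gamma/\epsilon\big).$$
*The output is an exactly feasible consistent family, given by its nonzero rational entries.*

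*Proof.* Run Algorithm 2 with the above $K$ and with $\xi$ as in Lemma 4, keeping $y$ on a dyadic grid. Then $\Phi(\bar p)\le\min\Phi+\delta$. Apart from face projections, an outer step costs $\tilde O(K^3mn^w)=\tilde O(mN/K)$.

*General implementation.* In outer step $s$, write $\theta_t^s(y)/(64\pi_t)=\vartheta+g$, where
$$g=\big(KA^\top y-\tfrac12\bar A^\top y^2\big)_t/(64\pi_t)$$
and $\vartheta$ does not depend on $y$. The bound on the column sums of $\bar A$ shows that $g$ is short. By Lemma 5(b), the $\tilde O(K^3)$ inner steps cost $\tilde O(mN)$ in total.

Within the same budget we tabulate $p^s$ to $\tilde O(1)$ bits and add it to a running sum. Since $\|c\|_\infty\le2^{\tilde O(1)}$, the average can be rounded to a family in $D^{-1}\mathbb Z$, with $D$ as in Lemma 2(c), while changing $\Phi$ by at most $\delta$. Lemma 2(c) then gives an $\epsilon$-approximation.

The total cost is $\tilde O(mNT)$, and $T\le1+\tilde O(\Lambda/(K\epsilon))$. This proves the second bound. It also proves the first when $T\ge2$, because then $T=\tilde O(W/(K\epsilon))$.

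*The case $\Lambda=W$ and $T=1$.* Here we must avoid even one pass over a cluster. The weight of node $t$ includes $W_t$, so the whole exponent $\theta_t^1(y)/(64\pi_t)$ is short. By Lemma 5(a), Algorithm 1 costs
$$\tilde O(mK^{w+4}Nn^{-\sigma})=\tilde O(mN/K).$$
It ends with factored distributions $\tilde p_t$ within $\ell_1$ distance $\xi$ of $\bar p_t$. Since $T=1$, we have $\xi\le1/K\le\delta$.

Draw $J=\lceil4(w+1)^2n^w/\delta^2\rceil=O(n^wK^2)$ independent samples from $\tilde p_t$. Each face projection of their empirical distribution has expected $\ell_1$ error at most $\sqrt{n^w/J}$. By Markov's inequality, all $w+1$ errors are at most $\delta$ with probability at least $1/2$. We check this and resample if necessary.

To draw the samples, split the values of $x_0$ into $K^5$ nearly equal blocks. By Lemma 5(a), the joint law of the block and $x_{-0}$ can be computed in $\tilde O(K^{w+6}Nn^{-\sigma})$ bit operations. Draw from this law, and then draw $x_0$ by scanning its block. A scan handles $O(n/K^5)$ products of $\tilde O(K)$-bit integers and costs $\tilde O(n/K^3)$. Hence sampling costs $\tilde O(N/K)$ per cluster.

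If each face projection of $p_t$ changes by at most $a$ in $\ell_1$, then $\Phi$ changes by at most $\pi_ta$. Passing to the empirical family therefore adds at most $2\delta$. Rounding its nonzero entries to $D^{-1}\mathbb Z$ adds at most $\delta$. Lemma 2(c) now returns a feasible plan of cost at most
$$\mathrm{OPT}+4\Omega\delta+\epsilon/2=\mathrm{OPT}+\epsilon.$$
The total cost is $\tilde O(mN/K)$, which is within the first bound because $\epsilon\le W$. ∎

**Remark 1.** Restarting after twice the bound on the expected time makes both bounds hold with probability $1-\zeta$, at the price of a factor $O(\log(1/\zeta))$, for any $\zeta\in(0,1/2)$.

## 6 Discussion of results

For $\epsilon\le|\Gamma|R$, Theorem 1 with $\Lambda=W_\Gamma$ improves (2) by the factor $|\Gamma|R/\epsilon$, up to logarithms, without any fast multiplication. When $W=O(|\Gamma|R)$, choosing $\Lambda=W$ also removes $\bar d$. For $w\ge2$, Theorem 2 then saves a further factor $n^{\gamma_w}$.

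In Example 1, take edge costs of size $1/m$ and the path-shaped junction tree. Then (2) reads $\tilde O(m^2n^3\epsilon^{-2})$, while Theorem 1 gives $\tilde O(mn^{9/4+o(1)}\epsilon^{-1})$. Wasserstein least squares also has tree-width two. Wasserstein splines have tree-width three (Fan et al., 2024), and their quadratic cost expands into pairwise terms, so Theorem 2 applies. For barycenters we recover the bound of Dvinskikh and Tiapkin (2021).

The restrictions in Theorem 2 are needed. For $w=1$ the input already has size $mn^2$. If a cluster may carry an arbitrary cost table, then nearly $n^{w+1}$ of its entries must be read to produce a sparse plan (Augustino et al., 2026).

For $w=2$, a triangle with $0/1$ edge costs and no constraint on its vertices has optimum zero exactly when the tripartite graph of zero entries contains a triangle. A better exponent of $n$ in Theorem 1 would therefore carry over to triangle detection.

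## 7 Conclusion

At moderate accuracy, graph-structured MOT of any fixed tree-width $w\ge2$ can be solved faster than its junction tree linear program can be written down. The running time is linear in $m$ and in $W/\epsilon$, up to logarithms.

The results are asymptotic. We have not optimized $\gamma_w$ and report no experiments. For very small $\epsilon$, methods with logarithmic dependence on the accuracy remain faster. We leave open whether such a dependence can be combined with an exponent below $w+1$.

## Appendix A. The basic rounding operation

Let $u\in S$. A pair $(\nu,\nu')$ of distributions on $X^S$ is a *$u$-move* if both have the same projection on $S\setminus\{u\}$. Its *label* is $u$ and its *size* is $\|\nu-\nu'\|_1$. Projecting it on $S'\subseteq S$ gives a $u$-move of no larger size if $u\in S'$, and two equal distributions otherwise.

The following *lift* is a conditional form of the remove-and-refill rounding of Altschuler et al. (2017).

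**Lemma 6.** *Let $u\in S\subset V_t$ with $|S|\le w$. Let $(\nu,\nu')$ be a $u$-move on $X^S$, and let $p$ be a distribution on $X^{V_t}$ with $P_Sp=\nu$. Then there is a $u$-move $(p,p')$ of size at most $\|\nu-\nu'\|_1$ with $P_Sp'=\nu'$.*

*Proof.* Choose $0\le p^-\le p$ with $P_Sp^-=(\nu-\nu')_+$.

Fix a value of $x_{S\setminus\{u\}}$. Then $P_{V_t\setminus\{u\}}p^-$ is a measure in the variables $x_{V_t\setminus S}$, and $(\nu'-\nu)_+$ is a measure in $x_u$. They have equal mass because $(\nu,\nu')$ is a $u$-move. Let $p^+$ be a coupling of these two measures, for each value of $x_{S\setminus\{u\}}$.

Put $p'=p-p^-+p^+$. Its projection on $S$ is $\nu'$, and its projection on $V_t\setminus\{u\}$ is that of $p$. Finally, $\|p'-p\|_1\le\|p^-\|_1+\|p^+\|_1=\|\nu-\nu'\|_1$. ∎

We use two implementations.

*Proportional lift.* Take $p^-=p\,(\nu-\nu')_+/\nu$ and the product coupling. Then $p-p^-$ is $p$ times a nonnegative function of $x_S$. Also, $p^+$ is a function of $x_S$ times a function on the face $V_t\setminus\{u\}$. So a sum of $J$ factored arrays becomes a sum of $J+1$. The result and its face projections cost $O(J\,\mathrm{MP}_w(n))$ operations, or $O(N)$ with explicit tables.

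*Greedy lift.* Choose $p^-$ greedily for each value of $x_S$, and couple by the north-west corner rule. Only additions, subtractions and comparisons occur, so entries stay in $D^{-1}\mathbb Z$. A list of $J$ entries gains at most $2n^w$ entries, and the cost is $\tilde O(J+n^w)$ bit operations.

## Appendix B. Deferred proofs

### B.1 Proof of Lemma 1

Root the tree. Order the variables by the depth of the topmost cluster containing them, shallowest first, and break ties in a fixed way. The variables of $V_t\setminus S_t$ have topmost cluster $t$, so $S_t$ is an initial segment of $V_t$.

Let $S_t^j$ consist of the first $\min\{j,|S_t|\}$ elements of $S_t$. Call a family *$j$-consistent* if every $p_t$ agrees with its parent on $S_t^j$. Every family is $0$-consistent, and $w$-consistent means consistent.

If $S_t^j\neq\emptyset$, let $a_j(t)$ be the nearest proper ancestor $a$ with $S_a^j\ne S_t^j$. It exists because the root has an empty separator. All nodes on the path from $t$ up to, but excluding, $a$ have the same set $S^j$. In particular $S_t^j\subseteq V_a$. Define
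$$\Delta_{t,j}(p)=\|P_{S_t^j}p_t-P_{S_t^j}p_{a_j(t)}\|_1,\qquad1\le j\le w.$$

**One stage.** Let $p$ be $(j-1)$-consistent. From the root downwards, we construct for each $t$ a chain of moves leading from $p_t$ to a new distribution $q_t$. Its labels will be distinct elements of $S_t^j$.

If $S_t^j$ is empty, so is the chain. Otherwise put $S=S_t^j$ and $a=a_j(t)$. Project the chain of $a$ on $S$ and discard the moves whose labels lie outside $S$. This gives a chain from $P_Sp_a$ to $P_Sq_a$.

By $(j-1)$-consistency along the path from $t$ to $a$, the distributions $p_t$ and $p_a$ agree on $S_t^{j-1}$. There are two cases.

- If $|S|<j$, then $P_Sp_t=P_Sp_a$ and we add nothing.
- If $|S|=j$, let $u$ be the last element of $S$. Then $(P_Sp_t,P_Sp_a)$ is a $u$-move of size $\Delta_{t,j}(p)$, and we prepend it to the chain.

In the second case the label $u$ is new. Indeed, suppose $u\in S_a^j$. Since $S_a^j$ is an initial segment of $V_a\supseteq S$, it would contain all of $S$. As $|S|=j$, this would give $S_a^j=S$, contrary to the choice of $a$.

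Now lift the moves of the chain one after another by Lemma 6, starting from $p_t$, and let $q_t$ be the end point. Then $P_Sq_t=P_Sq_a$. The parent of $t$ is either $a$, or has the same set $S$ and the same ancestor $a$. Hence $q$ is $j$-consistent.

The chain of $t$ has at most $j$ moves, and neither projection nor lifting increases the size of a move. Therefore
$$\|q_t-p_t\|_1\le\sum_{t'\in O_j(t)}\Delta_{t',j}(p),\qquad|O_j(t)|\le j,\tag{7}$$
where $O_j(t)$ is the set of nodes at which these moves were created. Moves of size zero are kept, so $O_j(t)$ depends only on the tree.

**All stages.** Run the stages $j=1,\dots,w$, obtaining $p=p^{(0)},p^{(1)},\dots,p^{(w)}=q$. Write $\alpha_t^j=\|p_t^{(j)}-p_t\|_1$. By (7) and the triangle inequality,
$$\alpha_t^j\le\alpha_t^{j-1}+\sum_{t'\in O_j(t)}\big(\Delta_{t',j}(p)+\alpha_{t'}^{j-1}+\alpha_{a_j(t')}^{j-1}\big).$$
By induction, $\alpha_t^j$ is bounded by a fixed sum of at most $\ell_j$ discrepancies of $p$, where $\ell_0=0$ and $\ell_j=(2j+1)\ell_{j-1}+j$. Since $2\ell_j+1=(2j+1)(2\ell_{j-1}+1)$, we get $\ell_w\le(2w+1)!!$.

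The construction uses at most $w^2$ lifts per cluster. The ancestors and multisets are found by top-down traversals in $O(m)$ operations. ∎

### B.2 Proof of Lemma 2

**Correcting the marginals.** Let $q$ be consistent and let $k\in\Gamma$. The pair $(P_kq_{t_k},\mu_k)$ is a $k$-move. Lift it to $t_k$. Then pass it outwards through the subtree of clusters containing $k$, each time projecting on a separator and lifting.

The family stays consistent, and all projections on sets that omit $k$ are unchanged. The cost therefore rises by at most $R_k\|P_kq_{t_k}-\mu_k\|_1$. Doing this for every $k\in\Gamma$ takes at most $w+1$ lifts per cluster. For any family $p$, the resulting feasible plan has cost at most
$$\sum_t\langle C_t,q_t\rangle+\sum_{k\in\Gamma}R_k\big(\|q_{t_k}-p_{t_k}\|_1+\|P_kp_{t_k}-\mu_k\|_1\big).\tag{8}$$

**The case $\Lambda=W$.** Put $\lambda_t=W_t+\sum_{k:t_k=t}R_k$, so that $\sum_t\lambda_t\le3W$. Define
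$$\Phi_0(p)=\sum_t\langle C_t,p_t\rangle+\sum_t\lambda_t\sum_{i\in I_t}\Delta_i(p)+\sum_{k\in\Gamma}R_k\|P_kp_{t_k}-\mu_k\|_1 .$$
The total weight is $O(W)$ by Lemma 1. If $q$ is the family given by that lemma, then (8) is at most $\Phi_0(p)$.

**The case $\Lambda=W_\Gamma$.** Root the tree at a node minimizing the sum of the distances to the $t_k$. This sum is at most $|\Gamma|\bar d$. Put $\eta=\epsilon/(2M\log N)$, and compute from the leaves upwards
$$\phi_t=C_t+\sum_{t'\text{ child of }t}\psi_{t'},\qquad\psi_t=-\eta\log P_{S_t}e^{-\phi_t/\eta},\qquad c_t=\phi_t-\psi_t .$$
Then $c_t\ge0$ and $\mathbf C=\psi_{\rm root}+\sum_tc_t$, where $\psi_{\rm root}$ is a constant.

The array $\Pi_t=e^{-c_t/\eta}$ is a conditional distribution given $x_{S_t}$. The conditional mean of $c_t$ under $\Pi_t$ is $\eta$ times an entropy, so it is at most $\epsilon/(2M)$. For $w\ge2$, $c_t$ is additive and $\Pi_t$ is factored.

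For part (c) we instead let $\psi_t$ be the minimum of $\phi_t$ over $x_{V_t\setminus S_t}$, and let $\Pi_t$ select a minimizer. This costs $\tilde O(mN)$ bit operations. The $c_t$ are still additive and nonnegative, the identity for $\mathbf C$ holds, and the conditional means are zero.

For a non-root node $t$ with parent $t^-$, let $\Delta_t(p)=\|P_{S_t}p_t-P_{S_t}p_{t^-}\|_1$. Let $\rho_t$ be the sum of $R_k$ over those $k\in\Gamma$ for which $t_k$ lies in the subtree of $t$. Define
$$\Phi_0(p)=\psi_{\rm root}+\sum_t\langle c_t,p_t\rangle+\sum_{t\ne\rm root}\rho_t\Delta_t(p)+\sum_{k\in\Gamma}R_k\|P_kp_{t_k}-\mu_k\|_1 .$$
The total weight is at most $W_\Gamma$.

To round, keep $q_{\rm root}=p_{\rm root}$ and proceed downwards. With $\nu=P_{S_t}p_t$ and $\nu'=P_{S_t}q_{t^-}$, choose $0\le p^-\le p_t$ with $P_{S_t}p^-=(\nu-\nu')_+$ as in Appendix A. Set
$$q_t=p_t-p^-+(\nu'-\nu)_+\Pi_t.$$
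Then $q$ is consistent, and
$$\langle c_t,q_t\rangle\le\langle c_t,p_t\rangle+\frac{\epsilon}{2M},\qquad\|q_t-p_t\|_1\le\Delta_t(p)+\|q_{t^-}-p_{t^-}\|_1 .$$
Consistency gives $\sum_t\langle C_t,q_t\rangle=\psi_{\rm root}+\sum_t\langle c_t,q_t\rangle$. Hence (8) is at most $\Phi_0(p)+\epsilon/2$.

In both cases the cluster marginals of an optimal plan have $\Phi_0=\mathrm{OPT}$. Each cluster undergoes $O(1)$ lifts or updates of the same kind, and we store the face projections after each one. The costs (a)–(c) now follow from Appendix A. ∎

### B.3 Proof of Lemma 3

Let $p^0$ be the uniform family, and put $y_{-1}=0$, $\theta^0=0$ and $\theta^s=\theta^s(y_s)$. Define
$$z_s=y_s-y_{s-1},\qquad\chi_s=\tfrac12(y_s^2-y_{s-1}^2),$$
and nonnegative numbers $\beta_s,d_s$ by
$$\beta_s^2=\langle z_s^2,\bar Ap^{s-1}\rangle,\qquad d_s^2=\sum_t\pi_t\,\mathrm{KL}(p_t^s\,\|\,p_t^{s-1}).$$
Entrywise, $|\chi_s|\le|z_s|\le2$ and $|\chi_s|\le\frac12$. Also $\|\bar Ap\|_1\le1$ for every family $p$.

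**The residual.** Let $\varphi_s(y)=K\langle y,r_s\rangle-\frac12\langle y^2,\bar Ap^s\rangle$. By (5), $\nabla\varphi_s(y_s)=-\nabla f_s(y_s)$. So (6) gives, for all $v\in\mathcal Y$,
$$\varphi_s(v)\le\varphi_s(y_s)+\tfrac1T-\tfrac12\langle(v-y_s)^2,\bar Ap^s\rangle .\tag{9}$$
For $s=0$ this holds without the term $1/T$. Moreover,
$$\varphi_s(y_s)=\varphi_{s-1}(y_s)+K\langle y_s,Ap^s-b\rangle-\tfrac12\langle y_s^2,\bar A(p^s-p^{s-1})\rangle .$$
Summation by parts bounds the sum of the last terms by $\sum_s\langle\chi_s,\bar Ap^{s-1}\rangle$. Apply (9) to each $\varphi_{s-1}(y_s)$ and to $\varphi_T(\operatorname{sign}r_T)\ge K\|r_T\|_1-\frac12$. This yields
$$K\|r_T\|_1\le\tfrac32+\sum_{s=1}^T\Big(K\langle y_s,Ap^s-b\rangle+\langle\chi_s,\bar Ap^{s-1}\rangle-\tfrac12\beta_s^2\Big).\tag{10}$$

**The cost.** The family $p^s$ minimizes $\langle\theta^s,p\rangle+64\sum_t\pi_t\langle p_t,\log p_t\rangle$. Let $\Theta_s$ be the minimum value. Then
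$$\Theta_s-\Theta_{s-1}=\langle\theta^s-\theta^{s-1},p^s\rangle+64d_s^2,$$
$$\theta^s-\theta^{s-1}=K(c+A^\top y_s)+\bar A^\top(2\chi_{s-1}-\chi_s).$$
Let $p^*$ minimize $\Phi$. Since $\Theta_0=-64\log N$ and $\Theta_T\le\langle\theta^T,p^*\rangle$, we obtain
$$\sum_s\Big(K\langle c+A^\top y_s,p^s-p^*\rangle+\langle2\chi_{s-1}-\chi_s,\bar Ap^s\rangle+64d_s^2\Big)\le1+64\log N.\tag{11}$$

Add (10) and (11). Using $r_T=T(A\bar p-b)$ and $\langle y_s,Ap^*-b\rangle\le\|Ap^*-b\|_1$, we get
$$KT\big(\Phi(\bar p)-\Phi(p^*)\big)\le64\log N+\tfrac52+\mathcal E,$$
where
$$\mathcal E=\langle\chi_T,\bar A(p^{T-1}+p^T)\rangle+\sum_{s<T}\langle\chi_s,\bar A(p^{s-1}+p^s-2p^{s+1})\rangle-\sum_{s\le T}\big(\tfrac12\beta_s^2+64d_s^2\big).$$

**The error term.** It remains to show $\mathcal E\le1$. The first term of $\mathcal E$ is at most $1$.

For arrays indexed by the rows $i$ and columns $x$ of $A$, use the seminorm $\|F\|^2=\sum_{i,x}\bar A_{ix}F_{ix}^2$. Since $\sum(\sqrt\nu-\sqrt{\nu'})^2\le\mathrm{KL}(\nu\|\nu')$, we have $\|\sqrt{p^s}-\sqrt{p^{s-1}}\|\le d_s$.

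Put $e_s=d_s+d_{s+1}$. For $p,p'\in\{p^{s-1},p^s,p^{s+1}\}$, the triangle inequality gives
$$\|\sqrt p-\sqrt{p'}\|\le e_s,\qquad\|z_s\sqrt p\|\le\beta_s+2e_s.$$
By Cauchy–Schwarz, $\langle|z_s|,\bar A|p-p'|\rangle\le2e_s(\beta_s+2e_s)$. The $s$-th term of the middle sum is therefore at most
$$4e_s\beta_s+8e_s^2\le\tfrac12\beta_s^2+16e_s^2\le\tfrac12\beta_s^2+32(d_s^2+d_{s+1}^2).$$
These terms are absorbed by the last sum, so $\mathcal E\le1$. ∎

### B.4 Proof of Lemma 4

Write $f=f_s$ and $\|h\|_y^2=\langle h^2,\bar Ap^s(y)\rangle$. Let $\dot\theta$ be the derivative of $\theta^s(y)$ in direction $h$. Then
$$h^\top\nabla^2f(y)h=\|h\|_y^2+\sum_t\frac{\operatorname{Var}_{p_t^s(y)}(\dot\theta_t)}{64\pi_t}.$$
On $\mathcal Y$ we have $|\dot\theta|\le2K\bar A^\top|h|$. By Cauchy–Schwarz, $\dot\theta_t^2\le4K^2\pi_t(\bar A^\top h^2)_t$. Hence
$$\|h\|_y^2\le h^\top\nabla^2f(y)h\le2K^2\|h\|_y^2.\tag{12}$$
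Moving $y$ inside $\mathcal Y$ by at most $2/K$ in the sup-norm changes each exponent by at most $1/16$. It thus changes $\|h\|_y^2$ by a factor of at most $2$.

Let $y+h^*$ minimize $f$ on $\mathcal Y$, and put $\mathrm{gap}(y)=f(y)-f(y+h^*)$. By convexity and (12),
$$f(y)-\frac{\mathrm{gap}(y)}K\ge f\Big(y+\frac{h^*}K\Big)\ge f(y)+\frac{\langle\nabla f(y),h^*\rangle}K+\frac{\|h^*\|_y^2}{4K^2}.$$
Thus $Q(h^*)\le-\mathrm{gap}(y)$. For $\alpha=1/(8K^3)$ and any $h$ with $y+h\in\mathcal Y$, (12) also gives
$$f(y+\alpha h)\le f(y)+\alpha\langle\nabla f(y),h\rangle+2K^2\alpha^2\|h\|_y^2=f(y)+\alpha Q(h).$$
So an exact step multiplies the gap by at most $1-\alpha$.

By (5), $\|\nabla f\|_1\le3KT$ on $\mathcal Y$, so the initial gap is at most $6KT$. Inexact projections change $Q$ uniformly by $O(KT\xi)$, and rounding $y$ changes $f$ by $O(KT\xi)$. After $i$ steps, therefore,
$$\mathrm{gap}(y)\le6KT(1-\alpha)^i+O(K^4T\xi).$$
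If $c_0$ is small, this is at most $1/(16K^2T^2)$ after $O(K^3\log(2KT))$ steps.

Finally, for $v\in\mathcal Y$ and $a=1/(8K^2T)$, (12) gives
$$\mathrm{gap}(y)\ge f(y)-f(y+a(v-y))\ge a\langle\nabla f(y),y-v\rangle-4K^2a^2.$$
Hence $\langle\nabla f(y),y-v\rangle\le1/T$. ∎

### B.5 Proof of Lemma 5

We use that an entrywise relative error of at most $\xi/8$ changes the normalization of a nonnegative array by at most $\xi/4$ in $\ell_1$.

**(a)** Each factor $e^{-g_j}$ lies in $[e^{-K},e^K]$. Round the factors to fixed-point numbers with $O(K+\log(1/\xi))$ bits, so that their product has relative error at most $\xi/8$, and scale them to integers.

The product (3) is multilinear. Expanding its $w$ inputs in binary reduces it to $\tilde O(K^w)$ instances of Theorem A. Combining the results and multiplying by the remaining factor costs $\tilde O(K^{w+1}n^w)$. Since $\sigma\le1$, the bound follows.

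**(b)** Let $a_j=\lfloor\vartheta_j\rfloor$ and $a(x)=\sum_ja_j(x_{-j})$. Absorb the fractional parts into the $g_j$, so that $\|g_j\|_\infty\le2K$. With one pass over the cluster, shift $a_0$ so that $\min_xa(x)=0$.

Choose an integer $H=\tilde O(K)$ with
$$H\ge4(w+1)K+\log(8N/\xi).$$
For every query, the entries with $a(x)>H$ carry at most a fraction $Ne^{-H+4(w+1)K}\le\xi/8$ of the mass. We discard them.

Pick a uniformly random prime $\ell\in(K^5H,2K^5H]$, and let $\bar a=a\bmod\ell\in\{0,\dots,\ell-1\}$. With a second pass, list
$$Z=\{x:\ a(x)>H,\ \bar a(x)\le H\}.$$
If $x\in Z$, then $\ell$ divides one of the $H+1$ positive integers $a(x)-h$ with $0\le h\le H$. Each of these has $\tilde O(1)$ prime factors, and the interval contains $\Omega(K^5H/\log(K^5H))$ primes. Hence $\mathbb E|Z|=\tilde O(N/K^5)$. The set $Z$ does not depend on the queries.

To answer a query, choose integers $\varepsilon_0,\dots,\varepsilon_H$ and integer arrays $F_j$, all of $\tilde O(K)$ bits, by rounding and scaling the numbers $e^{-h}$ and the factors $e^{-g_j}$. Do this so that $\varepsilon_h\prod_jF_j$ equals a fixed multiple of $e^{-h-g}$ up to relative error $\xi/8$. Put $\varepsilon_h=0$ for $h>H$. Since $\ell>H$, we have the exact identity
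$$\varepsilon_{a(x)}\prod_jF_j(x_{-j})=\varepsilon_{\bar a(x)}\prod_jF_j(x_{-j})-\mathbf 1_Z(x)\,\varepsilon_{\bar a(x)}\prod_jF_j(x_{-j}).$$

Split the first term on the right according to the residues of $a_0,\dots,a_w$ modulo $\ell$. Once these residues are fixed, $\bar a$ is constant, and each residue condition concerns a single face. The term is therefore a sum of $\ell^{w+1}=\tilde O(K^{6(w+1)})$ factored integer arrays. By (a) and the choice of $K$, its face projections cost
$$\tilde O(K^{7(w+1)}Nn^{-\sigma})=\tilde O(N/K^3).$$

The face projections of the second term are computed from the list $Z$ in $\tilde O(K^2(|Z|+n^w))$ bit operations. This is $\tilde O(N/K^3)$ in expectation.

Both computations are exact, so the subtraction introduces no error. Truncation and rounding of the factors each contribute at most $\xi/4$ after normalization. Writing the normalized projections with $\tilde O(1)$ bits contributes at most $\xi/2$. ∎
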